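# Edge-Disjoint Paths Force Large d-Separating Sets: A Sharp Square-Root Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery is efficient only if non-adjacent variables have small d-separating sets. Ganian, Korchemna and Szeider showed that such sets exist whenever no two variables are joined by many edge-disjoint paths in the skeleton. They asked whether, conversely, many such paths force a large d-separating set in some orientation.

We answer this question and determine the asymptotically exact bound. We prove that (i) if two non-adjacent variables are joined by $k$ edge-disjoint paths, then in some acyclic orientation each of their d-separating sets has size at least $(2-o(1))\sqrt k$, (ii) the constant 2 is best possible, and (iii) the order $\sqrt k$ remains best possible even if the large d-separating set may occur at any non-adjacent pair.

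The error term depends only on $k$, not on the number of variables.

## 1 Introduction

Constraint-based algorithms such as the PC algorithm [Spirtes *et al.*, 2000] rule out a direct causal relationship between two variables by finding a set which d-separates them. The size of this set governs the cost of the test. In the *fine-grained oracle model* of Ganian, Korchemna and Szeider [2024], every assignment of the conditioning set requires its own query, so a set of $s$ variables with domain size $B$ costs $B^s$ queries.

Ganian *et al.* related the size of d-separating sets to the skeleton of the causal graph. If no two variables are joined by more than $k$ edge-disjoint paths, then sets of size $2k^2$ suffice in every acyclic orientation. In the other direction, $k$ *vertex*-disjoint paths between non-adjacent variables force size $k$ in some orientation. These conditions are far apart, since a single cut vertex can carry any number of edge-disjoint paths. We study two questions about this gap, the first of which is the open problem concluding their paper.

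**Q1** *Does a skeleton with many edge-disjoint paths between two variables have an acyclic orientation that requires a large d-separating set?* Directing the paths from one variable to the other does not work. Arbitrarily many directed edge-disjoint paths are compatible with d-separating sets of size 3 for all non-adjacent pairs [Ganian *et al.*, 2024, Lemma 9].

**Q2** *How large a d-separating set do $k$ edge-disjoint paths force?* The answer determines how far the characterization by edge-disjoint paths can be tightened from below.

### 1.1 Results

**Addressing Q1:** The answer is positive whenever the two variables have different closed neighborhoods, and in particular whenever they are non-adjacent. In polynomial time one can find an orientation in which some pair requires a set of size at least $k/(2\sqrt k+3)$ (Theorem 4). This characterizes the classes of skeleta on which smallest d-separating sets have bounded size in all orientations (Corollary 5). These results appear in Section 3.

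**Addressing Q2:** Our main result raises the bound to $(2-o(1))\sqrt k$ under the same assumption (Theorem 6, Section 4). If the two variables are non-adjacent, the bound holds for that very pair. In Section 5 we construct skeleta in which this pair never requires more than $\lceil2\sqrt k\rceil-1$ variables (Theorem 13), and skeleta in which no pair ever requires more than $16\sqrt k$ (Theorem 14).

### 1.2 Related Work

The closest work is that of Ganian *et al.* [2024]. Their Theorem 5 exhibits one family of skeleta which has small vertex separators and orientations requiring large d-separating sets. We are not aware of a published lower bound that applies to all skeleta with many edge-disjoint paths.

For a fixed orientation, smallest d-separating sets are smallest vertex separators in a moral graph [Acid and de Campos, 1996; Tian *et al.*, 1998]. For undirected Markov networks, the required size of conditioning sets is governed by the maximum pairwise vertex connectivity [Korhonen *et al.*, 2024]. Neither setting involves the choice of an orientation.

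Acyclic flows in simple graphs are known to be sparse [Karger and Levine, 1998; Nutov, 2022], and Theorem 4 uses this in the form of an inequality of Kloeckner [2009]. For Theorem 6 we also extract well-connected subgraphs by a minimality argument in the style of Mader [1972], and we sample a flow in the spirit of Karger [1999]. General cut sampling loses a factor logarithmic in the number of vertices. We avoid this loss through a structural lemma (Lemma 10).

## 2 Preliminaries

Undirected graphs are finite and simple. We write $[i]=\{1,\dots,i\}$ and use $N[v]$ for the closed neighborhood of $v$. An *$X$-$Y$ cut* is a vertex set $A$ with $X\in A$ and $Y\notin A$. The edges or arcs with exactly one end in $A$ *cross* $A$ and form the set $\partial A$, which *touches* their ends. Every vertex counts as its own ancestor.

For non-adjacent variables $X,Y$ of a directed acyclic graph $\mathcal D$, let $\mathrm{sep}_{\mathcal D}(X,Y)$ be the smallest size of a set d-separating them. For an undirected graph $\mathcal G$, let $\mathrm{sep}_{\mathcal G}(X,Y)$ be the maximum of this number over all acyclic orientations of $\mathcal G$. Let $\mathrm{sep}(\mathcal G)$ be the maximum of $\mathrm{sep}_{\mathcal G}(X,Y)$ over all non-adjacent pairs.

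**d-Separation via Cuts.** The *moral graph* of a digraph arises by joining any two vertices with a common out-neighbor and then forgetting directions. A set $S$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $\{X,Y\}\cup S$ [Lauritzen *et al.*, 1990]. We use a known reformulation [Darwiche, 2009].

**Lemma 1.** *Let $\mathcal D'$ be the subgraph of $\mathcal D$ induced by the ancestors of $\{X,Y\}$. A set $S\subseteq V(\mathcal D')\setminus\{X,Y\}$ d-separates $X$ and $Y$ if and only if $\mathcal D'$ has an $X$-$Y$ cut all of whose crossing arcs have their tails in $S$.*

*Proof.* A moral edge crossing such a cut is either a crossing arc, or comes from two arcs with a common head, one of which crosses. In both cases it has an end in $S$. If there is no such cut, then $X$ and $Y$ are joined by a path none of whose arcs has its tail in $S$. The vertices of $S$ on this path are non-consecutive colliders, and moral edges bypass them. □

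The next observation is a variant of Lemma 2 of Ganian *et al.* [2024].

**Observation 2.** *Suppose that $Y$ is not an ancestor of $X$, and that $A$ is an $X$-$Y$ cut such that $\partial A$ does not touch $X$. Then $\mathrm{sep}_{\mathcal D}(X,Y)\le|\partial A|$. If $\partial A$ touches $s>0$ vertices, then also $\mathrm{sep}_{\mathcal D}(X,Y)\le s-1$.*

*Proof.* Apply Lemma 1 to the set of tails of the crossing arcs in $\mathcal D'$. This set contains neither $X$ nor $Y$, since $Y$ is a sink of $\mathcal D'$. It also omits the touched vertex that comes last in a topological order. □

**Tools.** We use three classical results.

- The vertices of a digraph with no independent set of size $r$ can be partitioned into fewer than $r$ directed paths [Gallai and Milgram, 1960].
- Suppose that changing the $x$-th of several independent random variables changes a function of them by at most $a_x$. Then the function deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum_x a_x^2)$ [McDiarmid, 1989].
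- Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ of the others. If $ep(\Delta+1)\le1$, then with positive probability none of them occurs. This is the Lovász Local Lemma [Alon and Spencer, 2016].

## 3 From Edge-Disjoint Paths to Orientations

Some condition on the pair $X,Y$ is necessary in Q1. If $X$ and $Y$ are adjacent and every other vertex is adjacent to exactly these two, then there are many edge-disjoint $X$-$Y$ paths, but $\mathrm{sep}(\mathcal G)\le 2$.

We call $Z$ a *witness* for $(X,Y)$ if $Z\notin N[Y]$ and either $Z=X$, or $X$ is adjacent to both $Z$ and $Y$. If $X$ and $Y$ are non-adjacent, then $X$ itself is a witness. Every pair with $N[X]\ne N[Y]$ has a witness, possibly after exchanging $X$ and $Y$.

Our lower bounds all come from the following object. A *$(k,L,b)$-routing* for $(X,Y)$ consists of a linear order $\prec$ on $V(\mathcal G)$ and capacities $c(u,v)\in[0,b]$ on ordered pairs of adjacent vertices, such that:

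- **(R1)** $\sum_{u\in A,\,v\notin A}c(u,v)\ge k$ for every $X$-$Y$ cut $A$;
- **(R2)** $\sum_{u\succ v}c(v,u)\le L$ and $\sum_{u\succ v}c(u,v)\le L$ for every vertex $v$.

Simply orienting the edges along $\prec$ could create many sinks, which Lemma 1 would discard. A graph search avoids this at little cost.

**Lemma 3.** *If $(X,Y)$ has a witness $Z$ and a $(k,L,b)$-routing with $k>0$, then $\mathrm{sep}_{\mathcal G}(Z,Y)\ge k/(L+3b)$.*

*Proof.* By (R1), $X$ and $Y$ lie in the same component, so we may assume that $\mathcal G$ is connected. Visit $Y$, then $X$, and then $Z$ if $Z\ne X$. After that, repeatedly visit the $\prec$-largest unvisited vertex that has a visited neighbor. Orient each edge towards the end that was visited first. This orientation is acyclic, and only $Z$ and $Y$ can be sinks. Hence every vertex is an ancestor of $Z$ or $Y$.

Each vertex $v$ has at most three out-neighbors $u\prec v$. Indeed, once the initial vertices and at least one neighbor of $v$ have been visited, only vertices larger than $v$ can be visited before $v$.

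Let $S$ d-separate $Z$ and $Y$, and let $A$ be the $Z$-$Y$ cut given by Lemma 1. If $Z\ne X$, then the arc $Z\to X$ does not cross $A$, as $Z\notin S$. So $A$ is an $X$-$Y$ cut. Charge each term of the sum in (R1) to the tail of the corresponding arc. Only vertices of $S$ are charged, each by at most $L+3b$. □

This already answers Q1.

**Theorem 4.** *If $\mathcal G$ contains $k\ge1$ edge-disjoint $X$-$Y$ paths and $Z$ is a witness for $(X,Y)$, then one can compute in polynomial time an acyclic orientation $\mathcal D$ with $\mathrm{sep}_{\mathcal D}(Z,Y)\ge k/(2\sqrt k+3)$.*

*Proof.* Compute an integral $X$-$Y$ flow of value $k$ with unit capacities, and remove its directed cycles. At most $k$ of its edges cross any prefix of a topological order. In a graph with such an order, every subgraph has a vertex of degree at most $2\sqrt k$ [Kloeckner, 2009, Corollary 2.2]. Give the edges of the flow capacity 1 in both directions and all other edges capacity 0. Order the vertices by repeatedly removing one incident with the fewest remaining flow edges. This is a $(k,2\sqrt k,1)$-routing, and the search in Lemma 3 takes polynomial time. □

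For a non-complete graph $\mathcal G$, let $\lambda(\mathcal G)$ be the largest number of edge-disjoint paths between two vertices with different closed neighborhoods. The upper bound below adapts Theorem 3 of Ganian *et al.* [2024] to this parameter.

**Corollary 5.** *With $\lambda=\lambda(\mathcal G)$, we have $\lambda/(2\sqrt\lambda+3)\le\mathrm{sep}(\mathcal G)\le\lambda^2$. Hence $\mathrm{sep}$ is bounded on a class of non-complete graphs if and only if $\lambda$ is.*

*Proof.* The lower bound is Theorem 4. For the upper bound, fix an acyclic orientation and non-adjacent $X,Y$ such that $Y$ is not an ancestor of $X$. Take an $X$-$Y$ cut with at most $\lambda$ crossing edges, and let $Z_1,\dots,Z_j$ be the neighbors of $X$ outside it. Since $X\in N[Z_i]\setminus N[Y]$, each $Z_i$ has a $Z_i$-$Y$ cut with at most $\lambda$ crossing edges. The union of all these cuts contains $N[X]$ and has at most $\lambda-j+j\lambda\le\lambda^2$ crossing edges. Apply Observation 2. □

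## 4 Reaching the Optimal Constant

In this section we gain the remaining factor of four.

**Theorem 6.** *For every $\varepsilon>0$ there is a $k_0$ with the following property. If a graph $\mathcal G$ contains $k\ge k_0$ edge-disjoint $X$-$Y$ paths and $Z$ is a witness for $(X,Y)$, then $\mathrm{sep}_{\mathcal G}(Z,Y)\ge(2-\varepsilon)\sqrt k$.*

We need a routing with $L$ close to $\sqrt k/2$. We first find a flow in which each arc is paid for by one of its ends, and no vertex pays much more than $\sqrt k/2$ in either direction. In a routing, however, the end that comes earlier in the order has to pay. We therefore color the vertices at random and reweight the dense parts of the flow so that the paying end has the smaller color. The main difficulty is to keep the sampling errors from accumulating along an arbitrarily long flow.

Fix an integer $m\ge3$ and put
$$\mu=\frac{m+3}{m},\qquad R=400m(10m)^{m+1},\qquad w=\sqrt k,\qquad M=\lceil w/2\rceil,\qquad d=w/R.$$
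Throughout this section, $k$ is sufficiently large in terms of $m$, and all hidden constants depend only on $m$.

**Distributing the Flow.** The constant 2 originates in the first lemma.

**Lemma 7.** *There is an acyclic multi-digraph $F$ which is the union of $k$ arc-disjoint directed $X$-$Y$ paths and has the following properties. Every arc joins two vertices adjacent in $\mathcal G$ and is* owned *by one of its ends. Parallel arcs have different owners. Every vertex owns at most $M$ outgoing and at most $M$ incoming arcs.*

*Proof.* Build a network with nodes $v,v^+,v^-$ for each vertex $v$, and arcs $v\to v^+$ and $v^-\to v$ of capacity $M$. For each ordered pair $(u,v)$ of adjacent vertices, add arcs $u^+\to v$ and $u\to v^-$ of capacity 1. They represent an arc from $u$ to $v$ owned by $u$ and by $v$, respectively.

Consider a cut of this network between $X$ and $Y$, and let $A$ be the set of original vertices on its source side. Let $S_1$ consist of those $u\in A$ with $u^+$ on the sink side, and $S_2$ of those $v\notin A$ with $v^-$ on the source side. Put $s=|S_1|+|S_2|$. At least $k$ edges of $\mathcal G$ cross $A$, and each contributes a unit arc to the network cut unless it joins $S_1$ to $S_2$. As $\mathcal G$ is simple, the capacity of the cut is at least
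$$Ms+\max\{0,\,k-s^2/4\}.$$
This is at least $k$, because $Ms\ge k$ for $s\ge2w$ and $Ms\ge s^2/4$ for $s\le 2w$. An integral flow of value $k$ without directed cycles now yields $F$. □

We fix the $k$ paths and call them *routes*. Identify $V(F)$ with $[n]$ along a topological order, so that $X=1$ and $Y=n$. For $1\le t<n$, each route has exactly one arc leaving $[t]$. For the rest of the construction, cuts and $\partial$ refer to $F$.

**Lemma 8.** *There is a family of arc-disjoint subgraphs of $F$, called* clusters, *such that:*

- **(C1)** *Each cluster $K$ is bipartite, all its arcs point from one part to the other, and all their owners lie in the same part. In particular, $K$ has no parallel arcs.*
- **(C2)** *Each cluster $K$ has $|K|\le Rw$ vertices and minimum degree at least $d$. Every vertex set $A$ is crossed by at least $|K\cap A|\,|K\setminus A|/R^2$ arcs of $K$.*
- **(C3)** *Each vertex lies in $\mathcal O(1)$ clusters.*
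- **(C4)** *Each vertex set $U$ spans at most $22d|U|$* loose *arcs, that is, arcs lying in no cluster.*

*Proof.* Call an arc from $u$ to $v$ *covered* if $u$ has at least $Rw$ arcs to vertices larger than $v$, or if $v$ has at least $Rw$ arcs from vertices smaller than $u$. Charge the arc to $v$ in the first case and to $u$ otherwise. For fixed $v$, the first case occurs for at most $k/(Rw)=d$ vertices $u$, since at most $k$ arcs leave $[v]$. The second case is symmetric. Allowing for parallel arcs, each vertex is charged at most $4d$ times, so $U$ spans at most $4d|U|$ covered arcs.

Take a maximal family of arc-disjoint nonempty subgraphs that consist of uncovered arcs and satisfy (C1) and (C2). Considering the uncovered arc from $u$ with the smallest endpoint shows that at most $Rw+2$ uncovered arcs leave $u$. Symmetrically, at most $Rw+2$ enter $u$. Together with the minimum degree, this gives (C3).

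Suppose that a set $U$ with $|U|\le Rw$ spans more than $16d|U|$ uncovered loose arcs. At least half of them agree on whether the start or the end is the owner. For a suitable bipartition of $U$, at least a quarter of those point from the first part to the second. This leaves more than $2d|U|\ge d|U|+|U|^2/R^2$ arcs. Let $U'\subseteq U$ be a minimal set spanning more than $d|U'|+|U'|^2/R^2$ of them. By minimality, the subgraph they form on $U'$ has minimum degree greater than $d$, and any partition of $U'$ into nonempty sets $U_1,U_2$ is crossed by more than $2|U_1||U_2|/R^2$ of its arcs. We could add this subgraph to the family, a contradiction.

Finally, split an arbitrary set $U$ into blocks of $\lfloor Rw\rfloor$ consecutive elements, the last possibly smaller. At most $k|U|/\lfloor Rw\rfloor\le2d|U|$ arcs join different blocks. Thus $U$ spans at most $(4+16+2)d|U|$ loose arcs. □

**Links Between Clusters.** Deleting the cluster arcs splits each route into subpaths, some of which may be single vertices. We call these subpaths *links*, and we regard links of different routes as distinct.

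For a link $\ell$, let $\ell^-$ be the cluster containing the preceding arc of its route, or $X$ if there is no such arc. Let $\ell^+$ be the cluster containing the following arc, or $Y$ if there is none. We say that $\ell$ is *incident* with $\ell^-$ and $\ell^+$.

For $v\in K$, let $\Lambda_K(v)$ be the set of links that start at $v$ and have $\ell^-=K$, or end at $v$ and have $\ell^+=K$. We call $v$ an *anchor* of these links. By (C1), $|\Lambda_K(v)|=\deg_K(v)$. Each link has at most two anchors. By (C2) and (C3), each vertex is an anchor of $\mathcal O(w)$ links, and each cluster is incident with $\mathcal O(k)$ links.

Given an $X$-$Y$ cut $A$, let $\chi$ be its indicator function. Put $\chi(K)=1$ if at least half of the vertices of $K$ lie in $A$, and $\chi(K)=0$ otherwise. A vertex $v\in K$ is a *minority vertex* of $K$ if $\chi(v)\neq\chi(K)$. A link $\ell$ *switches* if $\chi(\ell^-)\ne\chi(\ell^+)$.

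**Lemma 9.** *For every $X$-$Y$ cut $A$, only $\mathcal O(|\partial A|)$ links switch.*

*Proof.* If $K$ has $s$ minority vertices, then their sets $\Lambda_K(v)$ contain at most $s|K|$ links in total. By (C2), at least $s|K|/(2R^2)$ arcs of $K$ cross $A$. Summing over all clusters gives at most $2R^2|\partial A|$ links of this kind. Every other switching link has its ends on different sides of the cut, and so contains a crossing arc. □

The next lemma groups most links so that every cut meets them in few pieces. This is what makes our bound independent of $n$.

**Lemma 10.** *There are pairwise disjoint sequences of links, called* lists, *such that:*

- **(L1)** *Each list belongs to a cluster and consists of links incident with it. Each cluster has $\mathcal O(1)$ lists.*
- **(L2)** *Each cluster is incident with $\mathcal O(k^{0.9})$ unlisted links.*
- **(L3)** *For every $X$-$Y$ cut $A$, the listed switching links can be partitioned into $\mathcal O(|\partial A|/k^{0.9})$ intervals of lists, on each of which $\chi(\ell^-)-\chi(\ell^+)$ is constant.*

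*Proof.* Let $t(K)$ be the $\lceil|K|/2\rceil$-th smallest vertex of $K$, and put $t(X)=1$ and $t(Y)=n$. For $1\le t<n$, say that $\ell$ *spans* $t$ if exactly one of $t(\ell^-)$ and $t(\ell^+)$ is at most $t$. These are precisely the links that switch for the cut $[t]$. By Lemma 9, only $\mathcal O(k)$ links span any given $t$.

Let $\Pi(K)$ be the set of routes whose arc leaving $[t(K)]$ lies in $K$. Both parts of $K$ have at least $d$ vertices, so $\lfloor|K|/2\rfloor\ge d$. Hence (C2) gives $|\Pi(K)|\ge d^2/R^2=k/R^4$. Put $r=2R^4$. For any $r$ clusters, the sizes of their sets $\Pi$ sum to at least $2k$. As there are only $k$ routes, two of these sets share at least $k/r^2$ routes. The two clusters have different values of $t$, because they are arc-disjoint.

Draw an arc from $K$ to $K'$ whenever $t(K)<t(K')$ and $|\Pi(K)\cap\Pi(K')|\ge k/r^2$. By the Gallai–Milgram theorem, the clusters can be partitioned into fewer than $r$ directed paths, which we call *chains*. We add $X$ and $Y$ as two one-element chains.

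For each cluster $K$ and each chain $C$, form two sequences. The first consists of the links with $\ell^-=K$ and $\ell^+\in C$, and the second of those with $\ell^+=K$ and $\ell^-\in C$. We call $\ell^+$ in the first case, and $\ell^-$ in the second, the *far end* of the link. Sort each sequence by the position of the far end in $C$. Every link lies in at most two sequences.

Put $q=\lceil k^{0.9}\rceil$. Discard the sequences with fewer than $3q$ links. From each of the others remove the first $q$ and the last $q$ links, and call the remainder a *core*. The cores satisfy (L1) and (L2).

Now fix $A$, and let $N$ be the number of switching links. A *break* is a pair $K_1,K_2$ of consecutive clusters of a chain with $\chi(K_1)\ne\chi(K_2)$. Every route in $\Pi(K_1)\cap\Pi(K_2)$ then has a switching link between its arcs leaving $[t(K_1)]$ and $[t(K_2)]$. The vertices of this link lie in the interval $(t(K_1),t(K_2)]$. These intervals are disjoint along a chain, so there are $\mathcal O(N/k)$ breaks in total.

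A *change* is a pair of consecutive links of a core whose far ends have different values of $\chi$. Assign it to a break $K_1,K_2$ lying between these far ends in the chain. Different changes of one core are assigned to different breaks. The $q$ links removed in front of this core have far ends with $t\le t(K_1)$, and the $q$ links removed behind it have far ends with $t>t(K_1)$. Hence all links in one of these two groups span $t(K_1)$. It follows that each break is assigned $\mathcal O(k/q)$ changes, and so there are $\mathcal O(N/q)$ changes in total.

In a core without changes, either no link switches or all of its at least $q$ links do. There are at most $2N/q$ cores of the latter kind. Splitting the remaining cores at their changes and applying Lemma 9 proves (L3) for the cores. Finally, delete each link lying in two cores from one of them. This preserves all three properties. □

**Sampling.** Give each vertex $v$ an independent random color $\varphi(v)\in\{0,\dots,m+1\}$. Color $0$ has probability $p_0=2/(m+3)$, and each other color $i$ has probability $p_i=1/(m+3)$. A vertex is *active* if its color lies in $[m]$, which happens with probability $1/\mu$.

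For a link $\ell$ with $j$ distinct anchors, let $y(\ell)=\mu^j$ if all of them are active, and $y(\ell)=0$ otherwise. We extend $y$ and other weights to sets by summation. For $v\in K$, let
$$\rho_K(v)=\begin{cases}y(\Lambda_K(v))/\deg_K(v)&\text{if $v$ is active,}\\ \mu&\text{otherwise.}\end{cases}$$
Both $y$ and $\rho_K$ take values in $[0,\mu^2]\subseteq[0,4]$. The mean of $y(\ell)$ is 1. Conditioned on any color of $v$, the mean of $\rho_K(v)$ is $\mu$.

**Lemma 11.** *There is a coloring such that:*

- **(a)** *for every cluster $K$, vertex $v\in K$ and color $i$, the sum of $\rho_K(u)$ over the neighbors $u$ of $v$ in $K$ that have color $i$ differs from $\mu p_i\deg_K(v)$ by at most $k^{0.3}$;*
- **(b)** *for every interval $I$ of a list, $y(I)$ differs from $|I|$ by at most $k^{0.8}$.*

*Proof.* Each condition compares a random sum with its mean. Let $a_x$ be the largest effect that recoloring a vertex $x$ can have on this sum.

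In (a), the term for $u=x$ changes by at most 4. The other terms change by at most $4/d$ for each pair $(u,\ell)$ such that $u$ is a neighbor of $v$ in $K$, $\ell\in\Lambda_K(u)$, and $x$ is an anchor of $\ell$. There are $\mathcal O(w)$ such pairs for each $x$, and $\mathcal O(k)$ over all $x$. Thus $a_x=\mathcal O(1)$ and $\sum a_x=\mathcal O(w)$, so $\sum a_x^2=\mathcal O(k^{0.5})$.

In (b), we have $a_x=\mathcal O(w)$ and $\sum a_x=\mathcal O(k)$, so $\sum a_x^2=\mathcal O(k^{1.5})$. By McDiarmid's inequality, each condition of either kind fails with probability $\exp(-\Omega(k^{0.1}))$.

Each cluster has $\mathcal O(k^2)$ conditions. They depend only on the colors of the $\mathcal O(k)$ anchors of its incident links, which include all its vertices. Each vertex is relevant in this way to $\mathcal O(w)$ clusters. So each condition shares vertices with $\mathcal O(k^{3.5})$ others, and the Local Lemma applies. □

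We now have everything needed to build the routing.

*Proof of Theorem 6.* Fix a coloring from Lemma 11. Define
$$\kappa(i,i+1)=m+3\ \text{ for } i\in[m],\qquad \kappa(0,1)=\frac{m+3}2,\qquad\kappa(0,m+1)=-\frac{m+3}2,$$
and let all other values of $\kappa$ be zero. Informally, $\kappa$ is a cyclic shift of the active colors in which the step from $m$ back to $1$ is replaced by a detour through the colors $m+1$ and $0$. We have $\kappa(i,j)=0$ unless $i<j$. Moreover,
$$\sum_j\kappa(i,j)p_j=\sum_j\kappa(j,i)p_j=\begin{cases}1&\text{if } i\in[m],\\0&\text{otherwise.}\end{cases}\tag{1}$$

Give an arc $a$ of a cluster $K$, with owner $u$ and other end $v$, the weight
$$g(a)=\kappa(\varphi(u),\varphi(v))\,\rho_K(u)\rho_K(v)/\mu.$$
Let $g_K(v)$ be the total weight of the arcs of $K$ at $v$. By (C1), Lemma 11(a) and (1),
$$g_K(v)=y(\Lambda_K(v))\pm\mathcal O(k^{0.3}).\tag{2}$$
Here we use that $y(\Lambda_K(v))=0$ if $v$ is not active.

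Put $z(\ell)=y(\ell)$ for listed links and $z(\ell)=1$ for unlisted links. Give each loose arc $a$ on a link $\ell$ the weight $g(a)=z(\ell)$. The failure of flow conservation is measured by $\delta_K(v)=|g_K(v)-z(\Lambda_K(v))|$. By (2) and (L2), every cluster $K$ satisfies
$$\sum_{v\in K}\delta_K(v)=\mathcal O(k^{0.9}).\tag{3}$$

To absorb these errors, define the *slack* of an arc $a$ with ends $u,v$ as
$$\sigma(a)=k^{-0.05}+\begin{cases}4&\text{if $a$ is loose,}\\ 2(\delta_K(u)+\delta_K(v))/d&\text{if $a$ lies in the cluster $K$.}\end{cases}$$

Starting from $c=0$, let every arc $a$ from $u$ to $v$ add $\sigma(a)$ to both $c(u,v)$ and $c(v,u)$. A cluster arc additionally adds $|g(a)|$ to $c(u,v)$ if $g(a)>0$, and to $c(v,u)$ if $g(a)<0$. By (3), all capacities are at most some $b=\mathcal O(k^{0.4})$.

**Claim 1.** The capacities satisfy (R1).

It suffices to consider an $X$-$Y$ cut $A$ of $F$. Let
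$$T=\sum_{a=(u,v)}g(a)(\chi(u)-\chi(v)),$$
where the sum ranges over all arcs of $F$. For an arc of a cluster $K$, write $\chi(u)-\chi(v)$ as $(\chi(u)-\chi(K))-(\chi(v)-\chi(K))$. The terms of a link $\ell$ from $u$ to $v$ telescope to $z(\ell)$ times
$$(\chi(u)-\chi(\ell^-))+(\chi(\ell^-)-\chi(\ell^+))-(\chi(v)-\chi(\ell^+)).$$
The first bracket vanishes if $\ell^-=X$, and the last if $\ell^+=Y$. After collecting terms, the coefficient of $\chi(v)-\chi(K)$ is $\pm\delta_K(v)$. Therefore
$$T\ \ge\ \sum_\ell z(\ell)(\chi(\ell^-)-\chi(\ell^+))\ -\ \sum_K\ \sum_{v\text{ minority in }K}\delta_K(v).\tag{4}$$

If $z$ were identically 1, the first sum would telescope to 1 along each route, giving $k$. By (L3) and Lemma 11(b), its actual value is at least $k-\mathcal O(k^{-0.1})|\partial A|$.

For the second sum, consider a cluster $K$.

- If $K$ has at least $d/2$ minority vertices, then $\Omega(k)$ of its arcs cross $A$ by (C2). By (3), its contribution is $\mathcal O(k^{-0.1})$ per crossing arc.
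- Otherwise, each minority vertex $v$ is incident with at least $d/2$ crossing arcs of $K$. The terms $2\delta_K(v)/d$ in their slacks add up to at least $\delta_K(v)$.

Finally, each loose crossing arc contributes at most 4 to $T$. Since $k$ is large, (4) shows that $\sigma(\partial A)$ plus the contribution of the cluster arcs to $T$ is at least $k$. By the definition of $c$, this quantity is at most the sum in (R1). This proves Claim 1.

**Claim 2.** Some linear order satisfies (R2) with $L=\mu^2M+w/m+\mathcal O(k^{0.3})$.

We first bound what the weights of the cluster arcs *owned by* $v$ add to $\sum_u c(v,u)$ and to $\sum_u c(u,v)$. Recall that $v$ lies in $\mathcal O(1)$ clusters.

- If $v$ is active, these weights are non-negative. By (2) and Lemma 7, they add at most $\mu^2M+\mathcal O(k^{0.3})$ to each sum.
- If $v$ has color $0$ and owns its arcs in $K$, then by Lemma 11(a) the positive weights at $v$ in $K$ total $\mu\deg_K(v)/2\pm\mathcal O(k^{0.3})$. So do the absolute values of the negative ones. The two kinds contribute to different sums. As $v$ owns at most $2M$ arcs, each sum receives at most $\mu M+\mathcal O(k^{0.3})$.
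- If $v$ has color $m+1$, these weights are zero.

In particular, the cluster arcs owned by any vertex have total absolute weight at most $5w$.

Next, let $U\subseteq V(F)$ be nonempty. It spans at most $2M|U|$ arcs. By (C3), (C4) and (3), their total slack is at most
$$\bigl(2Mk^{-0.05}+88d+\mathcal O(k^{0.4})\bigr)|U|\le100d|U|.$$

For $v\in U$, consider the arcs between $v$ and the rest of $U$. Let $\beta_U(v)$ be their total slack, plus the total absolute weight of the cluster arcs among them that are *not* owned by $v$. Put $\theta(v)=(10m)^{-\varphi(v)}$. The owner of a cluster arc of nonzero weight has a smaller color than the other end. Hence
$$\sum_{v\in U}\theta(v)\beta_U(v)\ \le\ 200d|U|+\frac{5w}{10m}\sum_{v\in U}\theta(v)\ \le\ \frac wm\sum_{v\in U}\theta(v),$$
where the last step uses $\theta(v)\ge(10m)^{-(m+1)}$ and the choice of $R$. So some $v\in U$ has $\beta_U(v)\le w/m$.

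Starting from $U=V(F)$, repeatedly remove such a vertex. Let $\prec$ be the order of removal, with the vertices outside $F$ placed arbitrarily. Each sum in (R2) is at most $w/m$ plus the contribution of the weights of cluster arcs owned by $v$. This proves Claim 2.

Lemma 3 now gives
$$\mathrm{sep}_{\mathcal G}(Z,Y)\ \ge\ \frac{k}{\mu^2M+w/m+\mathcal O(k^{0.4})}\ =\ \left(\frac{2}{\mu^2+2/m}-o(1)\right)\sqrt k.$$
As $\mu\to1$ for $m\to\infty$, choosing first $m$ and then $k_0$ large enough completes the proof. □

As a consequence, edge-disjoint paths between the ends of an edge are an obstacle in *every* super-structure containing them. Here a super-structure is a known supergraph of the skeleton.

**Corollary 12.** *Let $XY$ be an edge of a super-structure $\mathcal G$ such that $\mathcal G-XY$ contains $k$ edge-disjoint $X$-$Y$ paths. Consider an algorithm that deletes an edge only after verifying that its ends are independent under all assignments of some conditioning set. On some causal graph with skeleton $\mathcal G-XY$, it needs at least $B^{(2-o(1))\sqrt k}$ fine-grained oracle queries to recover the skeleton.*

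*Proof.* Orient $\mathcal G-XY$ by Theorem 6. Deleting $XY$ requires one query for each assignment of a set that d-separates $X$ and $Y$. □

## 5 Limits of the Lower Bound

We first show that the constant in Theorem 6 cannot be increased.

**Theorem 13.** *For every $k\ge1$ there is a graph $\mathcal G$ with $k$ edge-disjoint paths between non-adjacent vertices $X$ and $Y$ such that $\mathrm{sep}_{\mathcal G}(X,Y)\le\lceil2\sqrt k\rceil-1$.*

*Proof.* Put $s=\lceil2\sqrt k\rceil$, and take disjoint sets $P$ and $Q$ of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Since $|P||Q|=\lfloor s^2/4\rfloor\ge k$, there are $k$ distinct pairs $(u_i,v_i)\in P\times Q$. Let $\mathcal G$ be the union of the paths $X,x_i,u_i,v_i,y_i,Y$, where all $x_i$ and $y_i$ are new vertices. The edges between $P$ and $Q$ separate $X$ from $Y$. They touch neither of these two vertices and at most $s$ others. In any acyclic orientation, Observation 2 applies, possibly with $X$ and $Y$ exchanged. □

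One might hope that every such narrow passage forces a much larger d-separating set at some *other* pair. Our last construction rules this out by widening the passage gradually.

**Theorem 14.** *For every $k\ge1$ there is a graph $\mathcal G$ with at least $k$ edge-disjoint paths between two non-adjacent vertices and with $\mathrm{sep}(\mathcal G)\le16\sqrt k$.*

*Proof.* Choose $h\ge1$ such that $w=2^h$ satisfies $\sqrt k\le w\le2\sqrt k$. Write $x_{\le i}$ for the prefix of length $i$ of a string $x$. For $x,y\in\{0,1\}^h$ and $-h\le j\le h$, put
$$v_j(x,y)=\begin{cases}(j,\,x,\,y_{\le|j|})&\text{if $j$ is even,}\\ (j,\,x_{\le|j|},\,y)&\text{if $j$ is odd.}\end{cases}$$
Let $\mathcal G$ be the union of the $w^2$ paths $X,v_{-h}(x,y),\dots,v_h(x,y),Y$. Every edge determines $x$ and $y$, so these paths are edge-disjoint. The vertices with first entry $j$ form *layer* $j$. Each of them lies on at most $w$ paths and so has degree at most $2w$.

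We claim that if $u$ lies in a layer $j$ with $|j|<h$, then at most $8w$ vertices are at distance 1 or 2 from $u$. Suppose that $u=(j,x,y_{\le|j|})$ with $j$ even; the odd case is symmetric. Fix $j'\in\{j-1,j+1\}$, and consider the vertices reached from $u$ in two steps through layer $j'$.

Apart from $X$ or $Y$, such a vertex lies in a layer $j''\in\{j,2j'-j\}$. Its first string extends $x_{\le|j'|}$, which leaves $w/2^{|j'|}$ choices. Its second string is determined if $|j''|\le|j|$. Otherwise the second string has four choices, and then $|j'|\ge1$. So at most $w$ of these vertices lie in layer $j$, and at most $2w$ lie beyond layer $j'$. Adding both choices of $j'$ and the neighbors of $u$ proves the claim.

Now fix an acyclic orientation and non-adjacent vertices $u,v$ such that $v$ is not an ancestor of $u$. By the symmetry $j\mapsto-j$, we may assume that $v\ne X$. We apply Observation 2 in each of three cases.

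- If $v\ne Y$, use the at most $2w$ edges at $v$.
- If $v=Y$ and $u\in N[X]$, use the edges between layers 0 and 1, which touch $3w$ vertices.
- Otherwise $v=Y$ and $u$ lies in a layer $j$ with $|j|<h$. Use the cut $N[u]$, whose crossing edges touch at most $8w$ vertices.

In every case, the crossing edges do not touch $u$. Hence $\mathrm{sep}(\mathcal G)\le8w\le16\sqrt k$. □

## 6 Concluding Remarks

Theorems 6 and 13 show that $k$ edge-disjoint paths between two non-adjacent variables guarantee, in the worst orientation, a smallest d-separating set of size $(2-o(1))\sqrt k$ for that pair, and in general no more. This answers the question of Ganian, Korchemna and Szeider with the optimal leading constant.

Two quantitative questions remain. We have not determined the lower-order term, and in particular we do not know whether the bound is $2\sqrt k-\mathcal O(1)$. When the large d-separating set may occur at any pair, Theorems 6 and 14 fix the order $\sqrt k$ but leave the constant between 2 and 16.
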